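# The Computational Price of Non-Negativity in DAG Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a directed acyclic graph (DAG) to non-negative weights simplifies the acyclicity constraint and improves the population landscape of least-squares structure learning. We ask whether it also makes the resulting estimator easier to compute on arbitrary data. We measure a DAG by how much it lowers the score of the empty graph, and we determine the best ratio to the optimum that is attainable in polynomial time. The answer depends on an index $\kappa\ge1$ that quantifies cancellation in non-negative combinations of the variables. A deterministic algorithm attains the ratio $R(\kappa)=(\kappa\ln\kappa-\kappa+1)/(\kappa-1)^2$, which becomes $1/2$ when no correlation is negative. Under the Unique Games Conjecture, this is optimal for every $\kappa$. The hardness is caused by the sign constraint, since on the same data every node ordering is nearly optimal once signed weights are allowed. Without a bound on $\kappa$, attaining the ratio $d^{\varepsilon-1}$ on $d$ nodes is NP-hard, on a class of data for which the signed problem admits a logarithmic approximation.

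**Index Terms:** DAG learning, non-negative least squares, approximation algorithms, hardness of approximation, linear structural equation model.

## I. Introduction

Directed acyclic graphs (DAGs) are commonly learned by fitting a linear structural equation model (SEM) under a smooth acyclicity constraint [1], [2]. Rey, Navarro, Segarra, and Mateos [3] showed that this constraint is better behaved when the edge weights are non-negative. In an equal-variance SEM, the true DAG is then the unique minimizer of a population augmented Lagrangian, and projected gradient descent converges to it locally. Their algorithm, NOMAD, has since been extended to unknown noise levels [4] and to streaming data [5].

These guarantees assume infinitely many samples from a correctly specified model. The estimator itself is defined for any data, and it is applied to measurements that may involve feedback or hidden causes. We therefore ask *how well the non-negative estimator can be approximated in polynomial time when no model is assumed, and whether the sign constraint helps.*

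**Related work and open issues.** Score-based learning of discrete Bayesian networks is NP-hard [6]. Approximation algorithms for general decomposable scores restrict the graph or take exponential time [7], [8]. Hardness results for such scores do not transfer to least squares, where a single symmetric matrix determines every local score.

For linear SEMs, efficient algorithms recover the DAG when the noise variances are equal [9], [10]. Lodhia et al. [11] study the orderings in which a Gaussian law has non-negative regression coefficients. Global convergence of a continuous method is established for two nodes in [12]. To our knowledge, neither an approximation guarantee nor a hardness result was available for the estimator of [3].

**Proposed approach and contributions.** We drop the acyclicity constraint, solve the remaining convex problem, and round the solution along a node ordering. Random ordering is the classical heuristic for the maximum acyclic subgraph problem, and Guruswami et al. [13] proved that it is optimal for ordering constraints under the Unique Games Conjecture (UGC) [14]. Our main technical step is to realize *directed* ordering constraints with a *symmetric* covariance matrix, which the sign constraint makes possible. The contributions are as follows.

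- We give a polynomial-time algorithm with ratio $R(\kappa)$, for any sample size and any sparsity weight (Theorem 1).
- We prove that $R(\kappa)$ is optimal for every $\kappa\ge 1$ under the UGC. It is optimal up to logarithmic factors if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).
- For unrestricted $\kappa$, we show that the trivial ratio $1/d$ is essentially optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 3).
- We show that sorting by variance approximates the signed problem far better on both families of hard data (Proposition 1).

## II. Fundamentals of Approximate DAG Learning

This section defines the objective and the two properties of the data that appear in the results.

### A. The Estimator and Problem Statement

Let $X\in\mathbb R^{d\times n}$ collect the observations and let $\Sigma=XX^\top/n$. The estimator of [3] minimizes

$$F(W)=\frac1{2n}\|X-W^\top X\|_F^2+\alpha\sum_{i\ne j}W_{ij}$$

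over the set $\mathbb D_+$ of non-negative matrices with acyclic support. The input is the rational pair $(\Sigma,\alpha)$, where $\alpha\ge0$ and $\Sigma\succeq0$ has positive diagonal.

We define the *gain* of $W\in\mathbb D_+$ as

$$G(W):=2\big(F(0)-F(W)\big)=\sum_{j=1}^d g_j(w_j),\qquad g_j(w):=2(\Sigma_j-\alpha\mathbf 1)^\top w-w^\top\Sigma w, \tag{1}$$

where $w_j$ and $\Sigma_j$ are the $j$-th columns of $W$ and $\Sigma$. For $\alpha=0$, the gain is the total variance explained by the graph.

Let $G^\star=\max_{W\in\mathbb D_+}G(W)$. An algorithm has *ratio* $\theta$ if it always returns some $W\in\mathbb D_+$ with $G(W)\ge\theta G^\star$. The same normalization by the empty graph is used for Markov networks in [15].

### B. Cancellation and Collinearity

**Definition 1.** The *cancellation index* of $\Sigma$ is

$$\kappa(\Sigma):=\sup_{w\ge0,\;w\ne0}\ \frac{\sum_i\Sigma_{ii}w_i^2}{w^\top\Sigma w}\ \in[1,\infty].$$

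Related restricted eigenvalues appear in subset selection [16] and in non-negative regression [17], [18]. Testing vectors with two nonzero entries shows that $\kappa(\Sigma)=1$ if and only if $\Sigma\ge0$ entrywise.

This case includes the population covariance of every SEM $x=W_0^\top x+z$ in which $W_0\ge0$ has spectral radius below one and the noise covariance is entrywise non-negative. Cycles, unequal variances, and positive confounding are all allowed. If no sample correlation is below $-\zeta$ and $(d-1)\zeta<1$, then $\kappa(\Sigma)\le1/(1-(d-1)\zeta)$.

For signed weights and $\Sigma\succ0$, the relevant quantity is the largest variance inflation factor,

$$\operatorname{vif}(\Sigma):=\max_j\ \Sigma_{jj}\,[\Sigma^{-1}]_{jj}\ \ge 1.$$

## III. Approximation Algorithms

### A. Non-Negative Weights

For $\kappa\ge1$ and $p\in[0,1]$, define

$$\varphi_\kappa(p):=\frac{p}{p+(1-p)\kappa},\qquad R(\kappa):=\int_0^1\varphi_\kappa(p)\,dp=\frac{\kappa\ln\kappa-\kappa+1}{(\kappa-1)^2}, \tag{2}$$

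with $R(1)=1/2$. The function $\varphi_\kappa$ is increasing, convex, and $\kappa$-Lipschitz. The ratio $R$ is continuous and decreasing, with $R(2)\approx0.386$ and $R(\kappa)\sim(\ln\kappa)/\kappa$ as $\kappa\to\infty$.

Write $u|_S$ for the vector $u$ with its entries outside $S$ set to zero. The algorithm has three steps.

**Step 1.** For each node $j$, compute a maximizer $u_j$ of $g_j$ over non-negative vectors whose $j$-th entry is zero. The value $\bar G:=\sum_jg_j(u_j)$ is an upper bound on $G^\star$.

**Step 2.** For $i=0,\dots,d-1$, choose $a_{j,i}\ge0$ to maximize the scalar quadratic $a\mapsto\mathbb E\,g_j(a\,u_j|_S)$, where $S$ is a uniformly random set of $i$ nodes other than $j$. For an ordering $\pi$ with predecessor sets $S_j$, let $W^\pi\in\mathbb D_+$ have columns $a_{j,|S_j|}\,u_j|_{S_j}$.

**Step 3.** Build $\pi$ from left to right. At each stage, append the node that maximizes the expectation of $G(W^\pi)$ under a uniformly random completion. Return $W^\pi$.

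**Theorem 1 (Approximation guarantee).** *For every $\alpha\ge0$ and every $\Sigma$ with $\kappa(\Sigma)\le\kappa<\infty$, Steps 1–3 run in polynomial time and return $W\in\mathbb D_+$ with*

$$G(W)\ \ge\ R(\kappa)\,\bar G\ \ge\ R(\kappa)\,G^\star .$$

The proof is in Appendix A. The algorithm does not need to know $\kappa$.

When $\Sigma\ge0$, there is also a simple safeguard for NOMAD. Take a topological ordering of its output and split each $u_j$ into its parts $u'$ and $u''$ before and after $j$. Since $u'^\top\Sigma u''\ge0$, we have $g_j(u')+g_j(u'')\ge g_j(u_j)$. Refitting along this ordering and along its reverse, and keeping the better fit, therefore attains the ratio $1/2$.

### B. Signed Weights

For comparison, let $\alpha=0$ and allow weights of either sign in (1). The ordering rule of SortNRegress [19] then has a worst-case guarantee.

**Proposition 1.** *Let $\Sigma\succ0$. Sort the nodes by increasing variance, breaking ties arbitrarily, and regress each node on its predecessors. The resulting gain is at least $1/(1+\ln\operatorname{vif}(\Sigma))$ times that of the best signed DAG.*

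*Proof.* For an ordering $\pi$, let $\omega_j$ be the residual variance of node $j$ given its predecessors. Put $\tau_j=\ln(\Sigma_{jj}/\omega_j)$, which lies in $[0,\ln\operatorname{vif}(\Sigma)]$. The best gain compatible with $\pi$ is $\sum_j\Sigma_{jj}(1-e^{-\tau_j})$. Since $\tau/(1+\tau)\le1-e^{-\tau}\le\tau$, it suffices to show that sorting maximizes

$$\sum_j\Sigma_{jj}\tau_j=\int_0^\infty\sum_{j:\,\Sigma_{jj}>x}\tau_j\;dx.$$

This is Edmonds' greedy argument [20]. Additional regressors cannot increase a residual variance, so $\sum_{j\in A}\ln\omega_j\le\ln\det\Sigma_{AA}$ for every node set $A$, with equality when $A$ is a prefix of $\pi$. In particular, $\sum_j\tau_j$ does not depend on $\pi$. Hence $\sum_{j\notin A}\tau_j$ is largest when $A$ is a prefix. Sorting makes every set $\{j:\Sigma_{jj}\le x\}$ a prefix. ∎

## IV. Hardness Analyses

We now show that Theorem 1 cannot be improved and that Proposition 1 has no non-negative counterpart. The bounds apply to every polynomial-time method, including NOMAD run for polynomially many iterations and then rounded to a DAG.

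### A. Optimality of the Ratio

An *ordering instance* consists of a finite set $\mathcal U$ of items and a list of $m$ constraints $e=(v_e,U_e)$. Here $v_e\in\mathcal U$, and $U_e$ is a set of $k$ other items. For an ordering $\pi$ of $\mathcal U$, let $p_e(\pi)$ be the fraction of $U_e$ that precedes $v_e$, and set

$$\operatorname{val}(\pi):=\frac1m\sum_e\varphi_\kappa\big(p_e(\pi)\big).$$

The next lemma embeds any such instance in non-negative DAG learning.

**Lemma 1 (Embedding).** *Fix $k\ge1$, a rational $\kappa\ge1$, and $\varepsilon>0$. From an ordering instance one can construct, in polynomial time, a rational $\Sigma\succ0$ with constant diagonal and a number $\Lambda>0$ such that the following hold for $\alpha=0$.*

*(i) $\kappa(\Sigma)\le(1+\varepsilon)\kappa$ and $\operatorname{vif}(\Sigma)\le1+\varepsilon$. If $\kappa=1$, then $\Sigma\ge0$ entrywise.*

*(ii) $G^\star\ge\Lambda(\max_\pi\operatorname{val}(\pi)-\varepsilon)$ and $\bar G\ge\Lambda(1-\varepsilon)$.*

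*(iii) From any $W\in\mathbb D_+$ one can compute, in polynomial time, an ordering $\pi$ with $G(W)\le\Lambda(\operatorname{val}(\pi)+\varepsilon)$.*

The construction, given in Appendix B, replaces each item by a block of variables. Each constraint receives weak latent factors, indexed by the points of a finite geometry. A variable in the block of $v_e$ loads on all the points of a line, whereas a variable in a block of $U_e$ loads on one point.

Adding variables of the second kind assembles a line. Variables of the first kind cannot do this for one another, because their sums accumulate unwanted factors that only subtraction could remove. Thus the gain is earned in one direction only.

**Theorem 2 (Matching hardness).** *Fix $\kappa\ge1$ and $\varepsilon>0$. Consider inputs with $\alpha=0$, equal marginal variances, $\kappa(\Sigma)\le\kappa$, and $\operatorname{vif}(\Sigma)\le1+\varepsilon$.*

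*(i) Under the UGC, attaining the ratio $R(\kappa)+\varepsilon$ is NP-hard.*

*(ii) For $\kappa=1$, attaining the ratio $2/3+\varepsilon$ is NP-hard.*

*(iii) There is an absolute constant $C$ such that, for all large $\kappa$, no polynomial-time algorithm attains the ratio $C(\ln\kappa)^3/\kappa$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix C. On these same inputs, Proposition 1 shows that *every* ordering is within a factor $1+\varepsilon$ of the signed optimum.

The comparison with $\bar G$ in Theorem 1 is tight without any complexity assumption. Take $k+1$ items and one constraint $(v,\mathcal U\setminus\{v\})$ for each item $v$. Every ordering has the value

$$R_k(\kappa):=\frac1{k+1}\sum_{i=0}^k\varphi_\kappa(i/k), \tag{3}$$

which tends to $R(\kappa)$ as $k\to\infty$. By Lemma 1 and the continuity of $R$, the infimum of $G^\star/\bar G$ over inputs with $\kappa(\Sigma)\le\kappa$ and $\bar G>0$ is exactly $R(\kappa)$.

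### B. Unbounded Cancellation

Keeping only the best column from Step 1 always attains the ratio $1/d$. Without control of $\kappa(\Sigma)$, little more is possible.

**Theorem 3 (General data).** *Fix $\varepsilon\in(0,1/2)$, and consider inputs with $\alpha=0$ and $\operatorname{vif}(\Sigma)\le d^5$.*

*(i) Attaining the ratio $d^{\varepsilon-1}$ is NP-hard.*

*(ii) Under the UGC, it is NP-hard to distinguish $G^\star\ge(1-\varepsilon)\operatorname{tr}\Sigma$ from $G^\star\le\varepsilon\operatorname{tr}\Sigma$.*

The proof is in Appendix D. On this class, Proposition 1 gives the ratio $1/(1+5\ln d)$ for signed weights.

By part (ii), even when a non-negative DAG explains 99% of the variance, it is hard to find one that explains 1%. Since $2F=\operatorname{tr}\Sigma-G$, part (ii) also excludes any constant-factor approximation of the score $F$ itself.

Theorems 2 and 3 persist for any fixed $\alpha>0$. The penalty only lowers gains. After $\Sigma$ is multiplied by a large factor of polynomial bit length, its effect on the explicit DAGs in the proofs is negligible.

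## V. Conclusions, Limitations, and Future Work

We determined the approximability of the non-negative least-squares DAG estimator as a function of the cancellation index. Half of the optimal gain is always attainable on non-negatively correlated data, and the attainable fraction decays like $(\ln\kappa)/\kappa$ as cancellation grows. The sign constraint that improves the population landscape thus makes the worst case harder than that of the unpenalized signed problem.

Several limitations remain. The exact threshold relies on the UGC. The hard inputs are not generated by an equal-variance non-negative DAG, so they do not conflict with the guarantees of [3]. Those of Theorem 2 are also large and weakly correlated. Finally, the results concern the score and do not imply recovery of the graph. It is open whether $1/2$ can be exceeded for data from a non-negative DAG with unequal noise variances and no hidden causes.

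## Appendix A: Proof of Theorem 1

We first bound the expected gain of a random ordering and then remove the randomness.

Fix a node $j$, and write $u=u_j$, $r=\Sigma_j-\alpha\mathbf 1$, and $\bar g=g_j(u)$. Optimality of $u$ under rescaling gives $r^\top u=u^\top\Sigma u=\bar g$.

Order the nodes by independent uniform times in $[0,1]$. Given that $j$ has time $p$, each other node belongs to its predecessor set $S$ independently with probability $p$. Therefore $\mathbb E[r^\top u|_S]=p\bar g$ and

$$\mathbb E\big[(u|_S)^\top\Sigma\,(u|_S)\big]=p^2\bar g+p(1-p)\sum_i\Sigma_{ii}u_i^2\le p\bar g\,\big(p+(1-p)\kappa\big).$$

With $a(p)=1/(p+(1-p)\kappa)$, the conditional expectation of $g_j(a(p)\,u|_S)$ is thus at least $\varphi_\kappa(p)\bar g$.

Given $|S|$, the set $S$ is uniform and independent of $p$. Replacing $a(p)$ by $a_{j,|S|}$ therefore cannot lower the overall expectation. Integrating over $p$ and summing over $j$ gives $\mathbb E\,G(W^\pi)\ge R(\kappa)\bar G$ for a uniformly random $\pi$. Step 3 never decreases the conditional expectation, so its output satisfies the same bound.

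For the running time, Step 1 consists of convex quadratic programs, which are solvable in polynomial time [21]. Given a prefix of $\pi$ and the position of a later node $j$, the set $S_j$ is the prefix together with a uniform subset of known size. The gain of column $j$ is then a quadratic in the membership indicators of $S_j$. Hence all expectations in Steps 2 and 3 follow from explicit inclusion probabilities of single nodes and pairs. ∎

## Appendix B: Proof of Lemma 1

We construct $\Sigma$, record an approximate orthogonality property, and then prove claims (ii) and (iii). Write $\varphi=\varphi_\kappa$.

Let $L\ge4\kappa/\varepsilon$ be a power of two. Repeat each constraint $L^3$ times, which leaves $\operatorname{val}$ unchanged, and let $m$ count the repeated constraints. Discard unused items, so that $|\mathcal U|\le(k+1)m$.

Let $t\ge\max(m,L)$ be a power of two. Throughout, $K$ denotes a quantity bounded by a polynomial in $m$ and independent of $t$. Its value may change between occurrences. We take $t$ to be a sufficiently large polynomial in $m$, and set

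$$s=t^6,\quad q=t^9,\quad M=(sq)^2=t^{30},\quad N=q^2M=t^{48},\quad\nu=t^{-38}.$$

**Nodes.** Fix $\mathcal S\subset\mathbb F_q$ of size $s$. The *points* are the $sq$ elements of $\mathcal S\times\mathbb F_q$. The *lines* are the $q^2$ sets $\{(i,\ell_0+i\ell_1):i\in\mathcal S\}$. Each line has $s$ points, each point lies on $q$ lines, and distinct lines share at most one point.

Identify the points with $\mathbb F_{sq}$, and the constraints with distinct elements of that field. A *seed* $y=(y_0,y_1)\in\mathbb F_{sq}^2$ assigns the point $y(e)=y_0+ey_1$ to constraint $e$. For a uniform seed, these points are uniform and pairwise independent.

The nodes are the triples $(v,\ell,y)$ of an item, a line, and a seed. The $N$ nodes with item $v$ form the *block* of $v$. For a constraint $e$ and a point $P$, define

$$A_{e,P}=\{(v_e,\ell,y):P\in\ell\},\qquad B_{e,P}=\{(u,\ell,y):u\in U_e,\ y(e)=P\}.$$

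Each $B_{e,P}$ has size $b=kN/(sq)=kt^{33}$. Put $B_{e,\ell}=\bigcup_{P\in\ell}B_{e,P}$ and $B_e=\bigcup_PB_{e,P}$. Counting seeds gives

$$|B_{e,P}\cap B_{e',P'}|=\frac{|U_e\cap U_{e'}|\,N}{(sq)^2}\le\frac b{sq}\quad(e\ne e'),\qquad |B_{e,\ell}\cap A_{e',P'}|\le M\quad(\text{all }e,e'). \tag{4}$$

**Covariance.** The matrix

$$\Pi_e=\frac1b\sum_P\mathbf 1_{B_{e,P}}\mathbf 1_{B_{e,P}}^\top-\frac1{kN}\mathbf 1_{B_e}\mathbf 1_{B_e}^\top$$

projects onto the vectors that are supported on $B_e$, are constant on each $B_{e,P}$, and sum to zero. The first count in (4) does not depend on $P$ or $P'$, so these subspaces are mutually orthogonal. Hence $\Pi=\sum_e\Pi_e$ is an orthogonal projection, and

$$Z:=I-(1-1/\kappa)\Pi\succeq I/\kappa,\qquad Z^{-1}=I+(\kappa-1)\Pi.$$

Define

$$\Sigma=Z+\nu\sum_{e,P}f_{e,P}f_{e,P}^\top+D,\qquad f_{e,P}=\mathbf 1_{A_{e,P}}+t^2\,\mathbf 1_{B_{e,P}}, \tag{5}$$

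where the diagonal matrix $D$ makes every diagonal entry of $\Sigma$ equal to $1+1/t$. Without $D$, these entries are within $Kt^{-32}$ of one. Thus $0\preceq D\preceq(2/t)I$ and $\Sigma\succeq Z$.

It follows that $\kappa(\Sigma)\le(1+1/t)\kappa$ and $\operatorname{vif}(\Sigma)\le(1+1/t)(1+\kappa m/b)$. If $\kappa=1$, then $Z=I$ and $\Sigma\ge0$. This proves (i).

Set

$$\gamma=\kappa\nu^2t^4sb=\kappa kt^{-33},\qquad\Lambda=mN\gamma.$$

Fix a node $j=(v,\ell,y)$. Let $\mathcal E=\{e:v_e=v\}$ and $c=\nu t^2\sum_{e\in\mathcal E}\mathbf 1_{B_{e,\ell}}$. For any $w$ whose $j$-th entry is zero, (5) gives

$$\Sigma_j^\top w=c^\top w+Z_j^\top w+\nu t^2\!\!\sum_{(e,P):\,j\in B_{e,P}}\!\!f_{e,P}^\top w+\nu\sum_{e\in\mathcal E}\sum_{P\in\ell}\mathbf 1_{A_{e,P}}^\top w. \tag{6}$$

**Approximate orthogonality.** Let $x=\sum_{e\in\mathcal E}x_e$, where $x_e$ is supported on $B_{e,\ell}$ and $\|x_e\|_\infty\le\kappa$. Then $\|x_e\|^2\le\kappa^2sb$. For $e'\ne e$, each of

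$$|x_e^\top x_{e'}|,\qquad\|\Pi_{e'}x_e\|^2,\qquad(\mathbf 1_{B_e}^\top x_e)^2/(kN)$$

is at most $\kappa^2sb/q$. The first two bounds use $|B_{e,\ell}\cap B_{e',P'}|\le b/q$, which follows from (4). The third uses $kN=sqb$. Expanding $\|x\|^2$ and $\|\Pi x\|^2=\sum_{e'}\|\Pi_{e'}x\|^2$ shows that, up to additive errors of at most $Ksb/t$,

$$\|x\|^2\approx\sum_{e\in\mathcal E}\|x_e\|^2,\qquad\|\Pi x\|^2\approx\frac1b\sum_{e\in\mathcal E}\sum_{P\in\ell}(\mathbf 1_{B_{e,P}}^\top x_e)^2. \tag{7}$$

**Proof of (ii).** Let $S$ be a union of blocks other than that of $v$, and let $p_e$ be the fraction of $U_e$ whose blocks lie in $S$. Then $|S\cap B_{e,P}|=p_eb$ for every $P$. Choose

$$x_e=a_e\mathbf 1_{B_{e,\ell}\cap S},\qquad a_e=\frac{\kappa}{p_e+(1-p_e)\kappa},\qquad w=\nu t^2x.$$

Put $\Phi=\sum_{e\in\mathcal E}\varphi(p_e)$. Since $a_ep_e=\kappa\varphi(p_e)$, we have $c^\top w\ge\gamma\Phi$. The identity $p_e-(1-1/\kappa)p_e^2=p_e/a_e$ and (7) give $w^\top Zw\le\gamma(\Phi+K/t)$.

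The last two terms in (6) are non-negative. The negative entries of $Z_j$ have total magnitude at most $m$, so $Z_j^\top w\ge-K\nu t^2\ge-K\gamma/t$. Also, $w^\top Dw\le K\gamma/t$. Finally, (4) yields

$$\nu\sum_{e,P}(f_{e,P}^\top w)^2\le K\nu(\nu t^2)^2\Big[sqM^2+t^4\big(sb^2+sq(b/q)^2\big)\Big]\le K\nu t^4\le K\gamma/t.$$

Therefore $g_j(w)\ge\gamma(\Phi-K/t)$.

Given an ordering $\pi$ of the items, let $S$ consist of the blocks that precede $v$. The resulting columns form a DAG, and summing over all nodes gives $G^\star\ge\Lambda(\operatorname{val}(\pi)-K/t)$. Letting $S$ consist of all other blocks gives $\bar G\ge\Lambda(1-K/t)$.

**Proof of (iii): one column.** Fix a topological ordering of $W$. Let $S_j$ be the predecessors of $j$, let $w\ge0$ be the $j$-th column of $W$, and write $\|w\|_\Sigma^2=w^\top\Sigma w$. By (5),

$$\|w\|_\Sigma^2\ge\|w\|^2/\kappa+\nu\sum_{e,P}(f_{e,P}^\top w)^2. \tag{8}$$

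We claim that each of the last three terms in (6) is at most $Kt^{-17}\|w\|_\Sigma$.

1. The off-diagonal entries of $Z$ are at most $m/N$. Hence $Z_j^\top w\le(m/N)\sqrt{|\mathcal U|N}\,\|w\|\le Kt^{-24}\|w\|_\Sigma$.
2. Node $j$ belongs to at most $m$ sets $B_{e,P}$. By (8), each contributes at most $t^2\sqrt\nu\,\|w\|_\Sigma=t^{-17}\|w\|_\Sigma$.
3. Fix $e\in\mathcal E$, and let $T$ be the total weight of $w$ on the block of $v$. Distinct lines share at most one point, and $M$ nodes of the block carry the line $\ell$. Hence
$$\sum_{P\in\ell}\mathbf 1_{A_{e,P}}^\top w\le T+s\sqrt M\,\|w\|.$$
Here $\nu s\sqrt M=t^{-17}$. Summing over *all* points gives $\sum_Pf_{e,P}^\top w\ge sT$, so (8) and Cauchy–Schwarz yield $\|w\|_\Sigma^2\ge\nu sT^2/q$. Thus $\nu T\le t^{-35/2}\|w\|_\Sigma$.

It remains to bound $c^\top w$. For a node set $S$, write

$$p_{e,P}(S)=|S\cap B_{e,P}|/b,\qquad p_e(S)=|S\cap B_e|/(kN).$$

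For $e\in\mathcal E$ and $P\in\ell$, put $p=p_{e,P}(S_j)$. Let $x_e$ equal $1$ on $B_{e,P}\cap S_j$ and $-\beta$ on $B_{e,P}\setminus S_j$, where $\beta=(\kappa-1)\varphi(p)$. Direct substitution gives $p-(1-p)\beta=\varphi(p)$ and

$$p+(1-p)\beta^2+(\kappa-1)\big(p-(1-p)\beta\big)^2=\kappa\varphi(p).$$

By (7), the vector $\tilde c=\nu t^2x$ therefore satisfies

$$\tilde c^\top Z^{-1}\tilde c\le\gamma(\Phi_j+K/t),\qquad\Phi_j:=\sum_{e\in\mathcal E}\frac1s\sum_{P\in\ell}\varphi\big(p_{e,P}(S_j)\big).$$

The vectors $\tilde c$ and $c$ agree on $S_j$, and $\Sigma\succeq Z$. Hence $c^\top w=\tilde c^\top w\le(\tilde c^\top Z^{-1}\tilde c)^{1/2}\|w\|_\Sigma$. Combining the four bounds in (6) and maximizing over the scalar $\|w\|_\Sigma$ gives

$$g_j(w)\le\Big(\sqrt{\gamma(\Phi_j+K/t)}+Kt^{-17}\Big)^2\le\gamma\big(\Phi_j+K/\sqrt t\big). \tag{9}$$

**Proof of (iii): averaging.** Consider the $L^3$ copies of one original constraint. They share the set $B_e$ and the function $p_e$. For any node set $S$,

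$$\|\Pi_e\mathbf 1_{S\cap B_e}\|^2=kN\;\mathbb E_P\big(p_{e,P}(S)-p_e(S)\big)^2.$$

By orthogonality, the left sides sum to at most $kN$ over the copies. Thus $(p_{e,P}(S)-p_e(S))^2$ has mean at most $L^{-3}$ for a uniform copy and a uniform point.

Since $L$ divides $N$, the node ordering has prefixes $S^0\subset\dots\subset S^L$ with $p_e(S^i)=i/L$, where $S^0$ is empty and $S^L$ contains all nodes. Every prefix lies between two consecutive ones. Hence

$$\Delta_{e,P}:=\max_{S\text{ prefix}}\big(p_{e,P}(S)-p_e(S)\big)\le\frac1L+\Big(\sum_{i=1}^L\big(p_{e,P}(S^i)-i/L\big)^2\Big)^{1/2},$$

and $\Delta_{e,P}\ge0$ has mean at most $2/L$.

Insert $\varphi(p_{e,P}(S_j))\le\varphi(p_e(S_j))+\kappa\Delta_{e,P}$ into (9) and sum over $j$. Since all points lie on equally many lines,

$$\frac{G(W)}\Lambda\le\frac1m\sum_e\mathbb E_j\,\varphi\big(p_e(S_j)\big)+\frac{2\kappa}L+\frac K{\sqrt t}, \tag{10}$$

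where $j$ is uniform in the block of $v_e$. The last two terms total at most $\varepsilon$.

Now draw one representative from each block, independently and uniformly, and order the items as their representatives are ordered. Given the representative $j$ of $v_e$, the fraction $p_e(\pi)$ has mean $p_e(S_j)$. By convexity of $\varphi$, the first term on the right of (10) is at most $\mathbb E\operatorname{val}(\pi)$.

Each constraint involves only $k+1$ representatives. We can therefore fix the representatives one at a time, in polynomial time, without decreasing the conditional expectation. This yields the required ordering. ∎

## Appendix C: Proof of Theorem 2

Suppose an algorithm has ratio $\theta\le1$. Applying Lemma 1 with accuracy $\eta$ turns it into an algorithm that finds an ordering with

$$\operatorname{val}(\pi)\ge\theta\max\operatorname{val}-2\eta. \tag{11}$$

In each case below, $\eta$ is small enough that the constructed inputs belong to the class in the theorem.

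**Claim (i).** We use the main theorem of [13]. Fix a payoff with values in $[0,1]$ on the relative orderings of a constant number of items, and fix $\eta>0$. Consider instances whose optimum is within $\eta$ of the maximum payoff. Under the UGC, it is NP-hard to find an ordering whose value exceeds the mean payoff of a random ordering by $\eta$. Constraint weights can be replaced by repetitions at an arbitrarily small additive loss.

If $\kappa=1$, let $\kappa'=1$. Otherwise, let $\kappa'\in(1,\kappa)$ be rational. Choose $\kappa'$ and $k$ so that $R_k(\kappa')\le R(\kappa)+\varepsilon/2$, with $R_k$ as in (3). The payoff $\varphi_{\kappa'}(p_e)$ has arity $k+1$, maximum $1$, and mean $R_k(\kappa')$.

Apply Lemma 1 with parameter $\kappa'$. For $\theta=R(\kappa)+\varepsilon$ and $\eta<\varepsilon/8$, (11) gives a value of at least $\theta-3\eta>R_k(\kappa')+\eta$. This solves the NP-hard task.

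**Claim (ii).** For $k=\kappa=1$, maximizing $\operatorname{val}$ is the maximum acyclic subgraph problem, whose optimum is at least $1/2$. Attaining any constant ratio above $2/3$ for that problem is NP-hard [22]. The claim follows from (11).

**Claim (iii).** By [22], there is a constant $C_0$ with the following property for all large $k$. Approximating the maximum independent set in graphs of maximum degree $k$ with ratio $C_0(\ln k)^2/k$ is NP-hard under randomized reductions.

Let $k=\lceil\kappa\rceil-1$, and take such a graph with $m$ vertices and independence number $I^\star\ge m/(k+1)$. The items are its vertices and $k$ dummies. For each vertex $v$, create a constraint $(v,U)$, where $U$ is the neighborhood of $v$ padded with dummies to size $k$. Use the payoff $\varphi_k$.

Placing a maximum independent set last shows that $\max\operatorname{val}\ge I^\star/m$. For $\eta\le\theta/(4k+4)$, (11) thus gives an ordering with $m\operatorname{val}(\pi)\ge\theta I^\star/2$.

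A vertex with $i$ later neighbors has payoff at most $\varphi_k(1-i/k)\le1/(i+1)$. Let $n_i$ count the vertices with at most $i$ later neighbors. Coloring these vertices greedily in reverse order uses at most $i+1$ colors, and so finds an independent set of size at least $n_i/(i+1)$. Let $I$ be the largest size found over all $i$. Summation by parts gives

$$m\operatorname{val}(\pi)\le\frac{n_k}{k+1}+\sum_{i=0}^{k-1}\frac{n_i}{(i+1)(i+2)}\le I\,\big(1+\ln(k+1)\big).$$

Independent sets are therefore approximated with ratio $\theta/(2+2\ln(k+1))$, which proves the claim. ∎

## Appendix D: Proof of Theorem 3

Take a digraph on $m\ge4$ vertices, and let $I^\star$ be the size of its largest induced acyclic subgraph. We construct an input whose optimal gain is within two of $I^\star$.

Put $\delta=1/m$, and let the vectors $x_v,z_v$, indexed by the vertices, be orthonormal. Let $\Sigma$ be the Gram matrix of the $d=2m$ vectors

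$$x_v\qquad\text{and}\qquad h_v=\delta^2x_v-\delta\sum_{u\to v}x_u+\delta^3z_v.$$

Since $\|h_v\|^2\le1/m$, we have $m\le\operatorname{tr}\Sigma\le m+1$. Solving for $z_v$ shows that the diagonal of $\Sigma^{-1}$ equals $\delta^{-6}$ at each $h_v$ and is at most $1+m\delta^{-4}$ at each $x_v$. Hence $\operatorname{vif}(\Sigma)\le m^5+1\le d^5$.

**Lower bound.** Place the vectors $x_v$ of a largest acyclic set last, in topological order. Each can be predicted by the non-negative combination

$$\delta^{-2}h_v+\delta^{-1}\sum_{u\to v}x_u=x_v+\delta z_v$$

of its predecessors, with gain $1-\delta^2$. Thus $G^\star\ge I^\star-1$.

**Upper bound.** Fix $W\in\mathbb D_+$ and a topological ordering of it. Call $v$ *blocked* if there is an infinite walk $v=u_0\leftarrow u_1\leftarrow u_2\leftarrow\cdots$ in which no $x_{u_i}$ strictly precedes $x_v$. The earliest vertex of any cycle is blocked, so the set $\mathcal I$ of unblocked vertices is acyclic. It can be computed in polynomial time by reachability.

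For a blocked vertex $v$, let $\xi=\sum_{i\ge0}\delta^ix_{u_i}$. This vector is orthogonal to every $x_u$ that precedes $x_v$. Moreover, $\langle\xi,h_u\rangle\le0$ for all $u$, because each occurrence $u_i=u$ contributes $\delta^{i+2}$ and the next vertex $u_{i+1}$ contributes $-\delta^{i+2}$.

Every non-negative combination of the predecessors is therefore at distance at least $\langle\xi,x_v\rangle/\|\xi\|$ from $x_v$. Since $\|\xi\|\ge1$, the gain at $x_v$ is at most

$$1-\frac{\langle\xi,x_v\rangle^2}{\|\xi\|^2}\le\|\xi-x_v\|^2\le4\delta^2.$$

Each unblocked vertex gains at most one, and the vectors $h_v$ gain at most one in total. Hence $G(W)\le|\mathcal I|+2\le I^\star+2$.

**Claim (i).** Replace each edge of a simple undirected graph by two opposite arcs. Acyclic sets are then independent sets, and $\mathcal I$ contains the last vertex. An algorithm with ratio $\theta$ gives $4|\mathcal I|\ge|\mathcal I|+3\ge\theta I^\star$. For every $\eta>0$, approximating the maximum independent set with ratio $m^{\eta-1}$ is NP-hard [23]. Taking $\eta=\varepsilon/2$ proves the claim.

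**Claim (ii).** Under the UGC, for every $\eta>0$ it is NP-hard to distinguish digraphs with $I^\star\ge(1-\eta)m$ from those with $I^\star\le\eta m$ [24]. Take $\eta=\varepsilon/2$ and use $I^\star-1\le G^\star\le I^\star+2$ with $m$ large. ∎
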